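# Tropical polyhedra certify a task on which every small ReLU network defeats branch and bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goubault et al. proposed tropical polyhedra as a non-convex abstract domain for ReLU networks, between convex relaxation and exhaustive case splitting. An advantage of such a domain on one network may disappear when the network is rewritten or retrained. We prove an advantage that does not. We give an explicit robust classification task in dimension $n$, and a network with $O(n^2)$ neurons on which an analysis by tropical polyhedra certifies every data point in polynomial time. On the same task, branch and bound over local convex relaxations needs $2^{n^{\Omega(1)}}$ neurons or steps to reach certified accuracy noticeably above one half, whatever the architecture and the real weights. The proof is unconditional. The lower bound also covers the original tropical algorithm, even with subdivisions and tropical polynomials of higher degree. The gain comes from carrying disjunctions across layers and merging them.

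## 1 Introduction and related work

To certify a neural network is to prove that its output keeps the right sign on a box of inputs. Most verifiers bound the neurons by a convex relaxation, and split the problem into cases when the bounds are too weak [5]. Program analysis offers another approach: represent a disjunction inside the abstract value, so that cases which have become equivalent can be merged.

Goubault, Palumby, Putot, Rustenholz and Sankaranarayanan [13] brought tropical polyhedra to neural networks for this purpose. These sets are compact descriptions of unions of zones, and ReLU acts on them exactly. Their paper explores whether the domain avoids the combinatorial cost of ReLU, and proposes higher-order tropical approximations as the next step.

Comparing verifiers on a fixed network answers only part of this question. Certified networks are trained for their verifier, and a network that is hard to verify may have an easy replacement. We therefore ask whether there is a *task* that tropical polyhedra can certify efficiently, while convex relaxations and case splitting cannot do so on *any* network of reasonable size. We show that there is.

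**Example 1 (Running example).** Let $\operatorname{clip}(t)=\operatorname{ReLU}(t)-\operatorname{ReLU}(t-1)$. For $\eta\in[0,1]$, put $\alpha_1=\operatorname{clip}(2\eta)$ and $\alpha_2=\operatorname{clip}(2-2\eta)$. The pair $(\alpha_1,\alpha_2)$ describes two sides of the unit square, which form the tropical segment from $(0,1)$ to $(1,0)$. Every point of this segment lies above one of its two generators. In both cases $\operatorname{clip}(\alpha_1+\alpha_2)=1$, so the cases merge at the next layer.

This small network can be replaced by a constant. In our task, each case is a long conjunction of facts, and which facts occur depends on the input box. There are too many possible conjunctions for a network to reserve a neuron for each. A generator of a tropical polyhedron records such a conjunction without needing a neuron for it.

**Contributions.** After the preliminaries of Section 2:

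- Section 3 defines a sound analysis of arbitrary ReLU networks that uses only generators of tropical polyhedra.
- Section 4 defines branch-and-bound certificates that may branch on tropical hyperplanes. They capture the usual convex verifiers and the algorithm of [13].
- Section 5 states and proves the separation, Theorem 1. The proofs of the lower bound are in the appendices.

**Related work.** Salman et al. [22] identified a barrier for single-neuron convex relaxations. Baader et al. [4] showed that no network computing the maximum of two numbers is analyzed exactly by these relaxations. Mao, Zhang and Vechev [16] extended the barrier to multi-neuron relaxations. They also showed that adding polynomially many neurons makes the exact layerwise convex hull complete. Without a size limit, even intervals certify arbitrarily good approximations of continuous functions [3]. These results concern precision, and do not give an exponential gap in cost between two verifiers that are each free to choose their network.

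Our analysis combines the conversions of [1, 13] with trace partitioning [21] and antichains of minimal elements [7].

The lower bound draws on proof and communication complexity. Our rule system is a variant of the coloured polynomial local search principle [15], which has short but wide resolution refutations [26]. That disjunctive reasoning can escape monotone circuit lower bounds goes back to Atserias, Bonet and Esteban [2]. Gläser and Pfetsch [11] obtained lower bounds for integer branch and bound through monotone interpolation.

We use the selector construction of [20, 9], and the spread sets and Fourier estimates of [6, 12, 14]. The normalization in Appendix C is a variant of Forster's [8], and the dimension count there is inspired by the rank method [19]. The leaves of our certificates are related to monotone linear programs [18]. Sheshadri [23] studies circuits of such programs when the bit length of their data is charged. We charge nothing for bit length.

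## 2 Preliminaries and notations

### 2.1 Zones and tropical polyhedra

Vectors are compared coordinatewise, and $\max$ is taken coordinatewise. A *zone* is a set defined by bounds on coordinates and on differences of two coordinates. The *tropical convex hull* $\operatorname{tconv}E$ consists of the finite combinations $\max_t(\lambda_t+e^t)$ with $e^t\in E$ and $\max_t\lambda_t=0$. For finite $G$, the set $\operatorname{tconv}G$ is a tropical polyhedron with *generators* $G$.

We use three facts from [13, Section 2].

- A nonempty bounded zone in $\mathbb R^w$ is generated by $w+1$ of its points, which are read off its closed difference bound matrix. One of them is its least element, the *lower corner*.
- The smallest zone containing $\operatorname{tconv}G$ is the smallest zone containing $G$.
- $\operatorname{ReLU}(\operatorname{tconv}G)=\operatorname{tconv}(\operatorname{ReLU}G)$.

### 2.2 Feedforward ReLU networks

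A network $N:\mathbb R^n\to\mathbb R$ is a composition of layers $p\mapsto\operatorname{ReLU}(Wp+\theta)$, followed by an affine output. A *task* consists of two indexed families of $\ell_\infty$ balls of a common radius, called positive and negative. The network should be positive on the former and negative on the latter.

## 3 Abstraction of layers on tropical polyhedra

The algorithm of [13] abstracts each affine layer over the hypercube that encloses the preceding layer. We instead subdivide according to the generators.

**Lemma 1.** *Let $H=\operatorname{tconv}G$ with $G$ finite. For $g\in G$, let $H_g=\{p\in H:p\ge g\}$. Then*
$$H_g=\operatorname{tconv}\{\max(g,g'):g'\in G\},$$
*and $H$ is the union of the $H_g$ over the minimal elements $g$ of $G$.*

*Proof.* Let $p=\max_t(\lambda_t+g^t)$ with $\max_t\lambda_t=0$. Then $\max(p,g)=\max_t(\lambda_t+\max(g,g^t))$, which gives the formula. Moreover $p\ge g^t$ whenever $\lambda_t=0$. ∎

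**General algorithm.** Start with the generators $G$ of the input box. For each layer $p\mapsto\operatorname{ReLU}(Wp+\theta)$:

1. For each minimal $g\in G$, compute the smallest zone $Z_g$ containing $H_g$.
2. Cut $Z_g$ into two closed pieces according to the sign of the first coordinate of $Wp+\theta$.
3. For each nonempty piece, compute by linear programming the smallest zone containing its image under $p\mapsto Wp+\theta$.
4. Convert these zones into generators and apply ReLU. The set of all resulting points is the new $G$.

Finally, bound the output by linear programming on each $Z_g$. We call this the *generator analysis*. Lemma 1 and Section 2.1 give its basic properties directly.

**Proposition 1.** *The generator analysis is sound for every network and every box. From $\nu$ minimal generators, a layer of width $w$ takes $O(\nu w^2)$ linear programs and produces at most $2\nu(w+1)$ generators. Each new minimal generator is the ReLU of the lower corner of a zone from step 3.*

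**Example 2 (Running example).** Cutting at $\eta=1/2$ gives the lower corners $(0,1)$ and $(1,0)$ for $(\alpha_1,\alpha_2)$. Both give the lower bound $1$ for $\alpha_1+\alpha_2$, so the next layer has one minimal generator.

## 4 Validation by branch and bound

Fix a network $N$. A family of *features* is a list $\Phi=(\varphi_0,\dots,\varphi_{S-1})$ of arbitrary real functions of the input. It must include $\varphi_0=0$, the input coordinates and $N$. Typical features are neuron values before and after activation, their sums and their products. The features are the same for all balls, but everything else below may depend on the ball.

A *constraint* is an inequality $\varphi_i-\varphi_j\le t$ with $t\in\mathbb R$.

**Definition 1.** Let $k\ge2$, and let $\Gamma$ be a finite set of constraints. The relaxation $R_k(\Gamma)$ consists of the points $p$ in the affine hull of $\Phi(\{0,1\}^n)$ such that
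$$p_Q\in\operatorname{conv}\{\Phi_Q(\xi):\xi\in\{0,1\}^n\text{ satisfies }\Gamma'\}$$
for every set $Q$ of at most $k$ indices and every $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\le k$.

Thus the verifier gets all affine identities and all $k$-local convex hulls for free. It also has to exclude only Boolean counterexamples. Both conventions strengthen the lower bound.

**Definition 2.** In a *branching tree*, every node carries a set of constraints. An internal node chooses a nonempty set $P$ of feature indices and a vector $v\in\mathbb R^P$. It has one child for each $i\in P$, which inherits its constraints and adds
$$\varphi_j-\varphi_i\le v_j-v_i\qquad(j\in P).$$
A leaf with constraints $\Gamma$ is *closed* if $R_k(\Gamma)=\emptyset$. A *certificate* for a positive ball is a branching tree with all leaves closed, whose root carries the bounds of the ball and the constraint $N\le0$.

The children are the sectors of a tropical hyperplane. For $|P|=2$ this includes splitting an input or a neuron at any real threshold. Larger sets $P$ account for reasoning with intersections of tropical polyhedra.

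**Proposition 2.** *Let $\tau_1,\dots,\tau_r$ be branching trees with root $\Gamma$ and at most $T$ nodes each. Let $E_a$ be the union of the relaxations at the leaves of $\tau_a$. Suppose that a constraint holds on $\bigcap_a\operatorname{tconv}E_a$.*

*Then there is a branching tree with root $\Gamma$ and at most $ST+3$ nodes in which all leaves but one are closed. The remaining leaf adds a constraint that is equivalent on $\{0,1\}^n$ to the given one.*

The proof is in Appendix A. It follows that each bound or binary split computed by the verifiers below costs $O(S)$ nodes of a certificate.

- **Convex verifiers.** Intervals, DeepPoly [25], the triangle linear program [22] and k-ReLU with groups of bounded size [24] use the affine equations and local convex constraints. Each local constraint involves boundedly many neurons and earlier bounds. With the bounded quantities among the features, their bounds hold on $R_k(\Gamma)$ for a constant $k$. Take $r=T=1$.
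- **The algorithm of [13].** Let $\Gamma$ contain the hypercubes found so far. A tropical polyhedron containing the graph of an affine layer over its hypercube contains the corresponding projection of $R_k(\Gamma)$, however many subdivisions produced it. The graph of a ReLU is tropically convex, and is handled by a three-node tree that splits on its sign. Proposition 2 therefore gives every zone bound on the intersection of these polyhedra.
- **Higher degrees.** With $s$ neuron values, take as features their integer combinations with coefficient vectors of $\ell_1$ norm at most $d$. There are at most $(2s+1)^d$ of them. The preceding argument then covers the same algorithm on tropical polynomials of degree $d$, with each monomial treated as a variable.

## 5 Separation of the two analyses

### 5.1 The task

Let $b$ be a large integer. Picture levels $0,\dots,b$ with $b$ nodes each, where every node before the last level points to a node of the next level. For $j,q,r\in[b]$ we use the Boolean variables

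- $A_{i,j,q}$ and $E_{i,j,q}$ for $0\le i<b$: the successor of node $(i,j)$ is at least $q$, respectively equal to $q$;
- $V_{i,j,r}$ for $0\le i\le b$: the path from $(i,j)$ avoids the final node $r$.

There are $m=3b^3+b^2$ variables, which we number by $[m]$. The rules, written as body $\to$ heads, are:

1. $\to V_{0,1,r}$;
2. $V_{i,j,1}\to A_{i,j,1}$;
3. $A_{i,j,q}\to E_{i,j,q}\vee A_{i,j,q+1}$ for $q<b$, and $A_{i,j,b}\to E_{i,j,b}$;
4. $E_{i,j,q}\wedge V_{i,j,r}\to V_{i+1,q,r}$;
5. $V_{b,j,j}\to\bot$.

They are contradictory, since they say that the path from $(0,1)$ avoids every final node.

Put $M=b^{20}$ and give each variable $e$ the copies $(e,a)$, $a\in[M]$. A *copy of a rule* chooses one copy of each of its at most three variables. A *selector* $x\in[M]^m$ selects the copy $(e,x_e)$ of each variable, and hence one copy of each rule.

The input has a *switch* coordinate for every copy of a rule, and a *choice* coordinate for every copy with two heads. Its dimension is $n=\Theta(b^{64})$. All balls have radius $1/2$.

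- There is a positive ball for each selector $x$. Its centre is $3/2$ on the selected switches and $1/2$ elsewhere.
- There is a negative ball for each assignment $y\in\{0,1\}^{[m]\times[M]}$. Define $\xi(y)\in\{0,1\}^n$ by setting a switch to $1$ exactly when $y$ satisfies that copy, and a choice to the value of the first head under $y$. The centre is $2\xi(y)-1/2$, so the ball contains $\xi(y)$.

**Theorem 1.** *Let $c=1/500$. The following hold for all sufficiently large $b$.*

*(a) One can construct in polynomial time a network $N^*$ with $O(n^2)$ neurons and with integer weights and biases in $[-3,3]$. The generator analysis proves in polynomial time that $N^*\ge1$ on each positive ball and $N^*\le-1$ on each negative ball.*

*(b) Let $N$ be any network, with any family of at most $2^{n^c}$ features, and let $2\le k\le n^c$. Suppose that $N$ is negative on at least a fraction $n^{-c}$ of the negative balls. Then less than a fraction $n^{-c}$ of the positive balls have a certificate with at most $2^{n^c}$ nodes.*

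Give the two classes equal weight. The generator analysis then reaches certified accuracy $1$. Each verifier of Section 4, at any fixed degree, needs $2^{\Omega(n^c)}$ neurons or steps to exceed $1/2+n^{-c}$.

### 5.2 The network and its analysis

*Proof of Theorem 1(a).*

**Construction.** A *wire* is a value $\operatorname{clip}(h)$. It is stored as two neurons $u=\operatorname{ReLU}(h)$ and $u'=\operatorname{ReLU}(h-1)$, and the next layer reads it as $u-u'$.

The first layer clips the inputs. It also creates a *register* wire, initially $0$, for every copy of a variable and for $\bot$. Later layers copy the wires that they neither change nor drop.

A copy of a rule with switch $s$ is executed in at most three layers.

- If it has two heads, a *choice layer* replaces its choice wire $\eta$ by $\alpha_1=\operatorname{clip}(2\eta)$ and $\alpha_2=\operatorname{clip}(2-2\eta)$.
- If it has two heads and body register $w$, replace each $\alpha_i$ by $t_i=\operatorname{clip}(\alpha_i+s+w-2)$. If it has one head, create $t_1=\operatorname{clip}(s+\sum_w(w-1))$, where $w$ ranges over the body registers.
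- Replace the register $w_i$ of the $i$th head by $\operatorname{clip}(w_i+t_i)$, and drop $t_i$.

Each layer has an extra first neuron with no outgoing weights. Its pre-activation is $2\eta-1$ in a choice layer and $0$ otherwise.

To execute a rule, execute all its copies. The network executes rules 1 first. For each level $i<b$ in turn, it executes rules 2, then rules 3 in increasing $q$, then rules 4, and then resets all registers of level $i$ to $0$. It ends with rules 5 and outputs $2w_\bot-1$. Its width and depth are $O(n)$.

**Wires in the abstraction.** Every zone of step 3 records that the two pre-activations of a wire differ by $1$. Hence $u\ge0$ and $u'=\max(u-1,0)$ hold on every generator, and so on their tropical hull $H$. On $H$, each wire therefore equals $\min(u,1)$. On $H_g$ it lies between its value at $g$ and $1$. These are bounds on $u-u'$, so they also hold on $Z_g$.

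**Negative balls.** After the first layer the input wires are constant on $H$ and equal to $\xi(y)$. From the second layer on, the analysis follows a single point. By induction, a register becomes $1$ only if its variable copy is true under $y$, and $w_\bot$ stays $0$. The output is $-1$.

**Runs in a positive ball.** Fix $x$. A *run* is a Boolean input whose switches are $1$ exactly on the selected copies. Only selected copies fire in a run.

At the start of level $i$, the nonzero registers are exactly the selected copies of $V_{i,j,1},\dots,V_{i,j,b}$, for one $j$. This holds for $i=0$. At level $i$, rules 2 and 3 set $A_{i,j,1},\dots,A_{i,j,q}$ and $E_{i,j,q}$ for one $q$, and rules 4 then set all the $V_{i+1,q,r}$. In particular, every run ends with $w_\bot=1$.

At a given layer, a *prefix* is an assignment of the choices read so far. Its *state* is the wire vector of the run that completes it with zeros. The state is determined by $(j,q)$ and, just after a choice layer, by the last bit read. So each layer has at most $2b^2$ states.

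**Analysis of a positive ball.** We claim that each minimal generator $g$ has a prefix with two properties: the wires of $g$ are its state, and $g$ lies below the neuron vector of every run extending it. This holds after the first layer.

Suppose it holds at some layer. By soundness, $Z_g$ contains the neuron vectors of those runs. By Proposition 1, we only need to examine the new lower corners.

In an ordinary layer, all pre-activations are nondecreasing in the wires. Their minima on $Z_g$ are therefore their values at the state.

In a choice layer, $\eta$ ranges over $[0,1/2]$ on one piece and $[1/2,1]$ on the other. These pieces contain the runs with next bit $0$ and $1$ respectively. The minima of $(2\eta,2-2\eta)$ are $(0,1)$ and $(1,0)$, which give the correct values of $(\alpha_1,\alpha_2)$. The pre-activations that do not involve $\eta$ attain their minima at the run completed with zeros.

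In both cases, the new corner lies below the images of the runs in its piece. This proves the claim.

The new corner depends only on the old state and on one bit. Hence every layer has at most $4b^2$ minimal generators, and $O(b^2n)$ generators in all. All pieces are zones, and a zone with half-integer bounds has half-integer vertices. By induction, all computed coordinates are half-integers, and they are bounded because the wires are. The running time is thus polynomial.

At the last layer $w_\bot=1$ on every $Z_g$, so the output is $1$. ∎

### 5.3 The lower bound

Although the rules are contradictory, small sets of variables have compatible distributions that satisfy them.

**Proposition 3.** *There are distributions $\mu_J$ on $\{0,1\}^J$, for $J\subseteq[m]$ with $|J|<b$, such that:*

1. *$\mu_J$ is the marginal of $\mu_{J'}$ whenever $J\subseteq J'$;*
2. *every assignment in the support of $\mu_J$ satisfies the rules whose variables lie in $J$;*
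3. *every nonzero value of $\mu_J$ is at least $b^{-(2|J|+1)^2}$.*

The proof is in Appendix B. Assignments in the support of $\mu_J$ are called *consistent*. Restrictions of consistent assignments are consistent.

Write $y_x=(y_{e,x_e})_{e\in[m]}$. For a set $Y$ of assignments, put
$$Y[x,J]=\{y\in Y:(y_x)_J\text{ is consistent}\}.$$
This set depends on $x$ only through $x_J$, and it shrinks as $J$ grows.

Densities refer to the uniform measures on selectors and on assignments. A nonempty set $X$ of selectors is *$\kappa$-spread with core $I$* if its elements agree on $I$ and, for each $K$ disjoint from $I$, every value of $x_K$ occurs in at most a fraction $\kappa M^{-|K|/2}$ of $X$.

Put $\ell=\lfloor b^{1/7}\rfloor$, so that $\ell\ge n^c$ for large $b$. We regard features as functions of $y$ through $\xi(y)$.

**Proposition 4.** *Let $b$ be large and $S\le2^\ell$. Let $X$ be $2$-spread with core $I$, with $|I|\le\ell^2$ and density at least $2^{-\ell^3}$. Let $Y$ have density at least $2^{-\ell^4}$, and suppose $Y=Y[x,I]$ for $x\in X$.*

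*Then there are $x\in X$ and a point $p$ in the affine hull of $\Phi(Y)$ such that*
$$p_Q\in\operatorname{conv}\Phi_Q(Y[x,J])\qquad\text{whenever }|Q|\le\ell,\ |J|\le\ell^3.$$
*In particular, all these sets $Y[x,J]$ are nonempty.*

The proof is in Appendix C. Appendix D deduces Theorem 1(b). It walks down many certificates at once, keeping $X$ and $Y$ large, until Proposition 4 produces a point in the relaxation of a leaf.

## 6 Conclusion and future work

Tropical polyhedra can give a stretched-exponential saving that no change of network recovers for branch and bound over local relaxations. On our task, finer subdivisions and higher degrees do not help as long as each affine layer is abstracted over one enclosing hypercube or zone. Abstracting it above each minimal generator is enough.

The task is synthetic and the exponent is small, so the theorem makes no prediction for current benchmarks. Other domains that merge disjunctions may achieve the same saving. The lower bound does not cover large semidefinite blocks, learned clauses, or dense cuts accumulated separately for each ball. It would be interesting to extend the separation to semidefinite relaxations, and to train networks so that they have few minimal generators.

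## A Proof of Proposition 2

Let the constraint be $\varphi_i-\varphi_j\le t$. Choose $t'>t$ such that $\varphi_i-\varphi_j$ takes no value in $(t,t']$ on $\{0,1\}^n$, and split at $t'$. One child is the required leaf.

Let $E_0$ be the relaxation at the other child, and let $\tau_0$ be the one-node tree. If some $E_a$ is empty, attaching $\tau_a$ closes this child. Otherwise $E_0,\dots,E_r$ are nonempty compact sets whose tropical hulls have no common point. We use a separation argument in the style of [10]. Put
$$F(v)_s=\min_a\ \max_{e\in E_a}\ \min_l\,(v_l+e_s-e_l).$$
The map $F$ is continuous and satisfies $F(v)\le v$. The differences $F(v)_s-\min_lv_l$ are bounded independently of $v$. Brouwer's theorem, applied to $v\mapsto F(v)-F(v)_0$, gives $v$ with $v_0=0$ and $F(v)=v-\gamma$ for some $\gamma\ge0$.

Suppose $\gamma=0$, and fix $a$. For each $s$ there is $e^s\in E_a$ with $e^s+v_s-e^s_s\le v$. Hence $v=\max_s(v_s-e^s_s+e^s)$. Coordinate $0$ shows that the largest coefficient is $0$. So $v\in\operatorname{tconv}E_a$ for every $a$, a contradiction.

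Thus $\gamma>0$. This says that each sector $s$ with apex $v$ misses some $E_a$. Branch on $v$, and attach the corresponding $\tau_a$ at child $s$. The relaxation at each new leaf lies both in $E_a$ and in sector $s$, so it is empty. ∎

## B Proof of Proposition 3

Let the successor maps $\pi_0,\dots,\pi_{b-1}$ be independent uniform permutations of $[b]$, and give the variables their stated meanings. Rules 2–5 then always hold.

Let $\Pi=\pi_{b-1}\cdots\pi_0$, and let $R(J)$ be the set of $r$ for which some $V_{i,j,r}$ lies in $J$. Define $\mu_J$ as the law of the variables in $J$, conditioned on $\Pi(1)\notin R(J)$. This gives property 2.

Since $|J|<b$, some level $i^*<b$ has no variable $A$ or $E$ in $J$. The variables in $J$ are then determined by $(\pi_i)_{i\ne i^*}$ and the restriction of $\Pi^{-1}$ to $R(J)$. Indeed, for $i>i^*$ the variable $V_{i,j,r}$ involves only later permutations. For $i\le i^*$ it says that $j\ne\pi_{i-1}\cdots\pi_0\Pi^{-1}(r)$.

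The permutation $\Pi$ is uniform and independent of $(\pi_i)_{i\ne i^*}$. Condition on $\Pi(1)\notin R'$, where $R(J)\subseteq R'\subsetneq[b]$. The restriction of $\Pi^{-1}$ to $R(J)$ is then a uniform injection into $[b]\setminus\{1\}$, whatever $R'$ is. This gives property 1.

For property 3, fix permutations that realize a consistent assignment and satisfy the conditioning. Mark levels $0$ and $b$, and levels $i$ and $i+1$ for each variable of $J$ at level $i<b$. This cuts the levels into at most $2|J|+1$ segments, whose composite permutations are independent and uniform.

In each segment, prescribe the values along the path from $(0,1)$, along the paths ending in $R(J)$, and at the nodes whose successors occur in $J$. These are at most $2|J|+1$ values per segment. Together they force the assignment and the conditioning event. They occur with probability at least $b^{-(2|J|+1)^2}$. ∎

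## C Proof of Proposition 4

Expectations $\mathbb E$ and norms refer to the uniform measure. We assume throughout that $b$ is large. In particular $m\le4b^3$ and $m+1\le b^4$.

If the elements of $X$ agree on $I$, define the *weight* $\operatorname{wt}(X,I)=\operatorname{dens}(X)\,M^{|I|/2}$. Since $\operatorname{dens}(X)\le M^{-|I|}$,
$$\operatorname{wt}(X,I)\le M^{-|I|/2},\qquad\operatorname{dens}(X)\ge\operatorname{wt}(X,I)^2.\tag{1}$$

**Lemma 2.** *If $X\neq\emptyset$ agrees on $I$, then some $X'\subseteq X$ is $1$-spread with a core $I'\supseteq I$ and has $\operatorname{wt}(X',I')\ge\operatorname{wt}(X,I)$.*

*Proof.* Fix further coordinates so as to maximize the weight. A failure of spreadness would increase it. ∎

**Lemma 3.** *Let $Y$ have density $\delta>0$. Let $\mathcal V$ be a space of functions of dimension at most $\Delta$ that contains the constants. There is a nonzero function $\omega\ge0$, supported in $Y$, with*
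$$\|\omega f\|_\infty\le(4\Delta^2/\delta)\,\|\omega f\|_1\qquad(f\in\mathcal V).$$

*Proof.* Put $a=|Y|/(2\Delta)$ and $\theta=a/(2\Delta)$. Start with $\Omega=Y$. While some $f\in\mathcal V$ has a nonempty support of fewer than $a$ points in $\Omega$, delete that support. Each deletion lowers $\dim\mathcal V|_\Omega$, so at least half of $Y$ remains.

Choose a basis of $\mathcal V|_\Omega$, and let $e_y\in\mathbb R^r$ be its vector of values at $y$. By compactness there is $\gamma>0$ such that every unit vector $v$ has $\langle v,e_y\rangle^2\ge\gamma$ for at least $a$ points $y$. For positive definite $B$, set
$$\Psi(B)=\sum_{y\in\Omega}\log(1+e_y^TBe_y)-\theta\log\det B.$$
If $\lambda$ and $\lambda'$ are the largest and smallest eigenvalues of $B$, then
$$\Psi(B)\ge a\log(1+\gamma\lambda)-\theta r\log\lambda+\theta\log(\lambda/\lambda').$$
Since $0<\theta r\le a/2$, the sublevel sets of $\Psi$ are compact, and there is a minimizer $B$.

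Put $\omega(y)=(1+e_y^TBe_y)^{-1/2}$ on $\Omega$ and $\omega=0$ elsewhere. Stationarity gives $\sum_y\omega(y)^2e_ye_y^T=\theta B^{-1}$. For $f(y)=\langle v,e_y\rangle$, Cauchy–Schwarz then gives
$$\theta\|\omega f\|_\infty^2\le\theta\,v^TB^{-1}v=\sum_y(\omega f)(y)^2\le\frac{|Y|}{\delta}\,\|\omega f\|_\infty\|\omega f\|_1.\qquad∎$$

**Step 1: normalization.** Let $\mathcal F$ be the span of $1$ and the features. Let $\mathcal V$ be spanned by the products $f1_\sigma$, where $f\in\mathcal F$ and $\sigma$ is a subcube fixing at most $3\ell^3$ coordinates of $y$. Its dimension is $2^{O(\ell^3\log b)}$. Lemma 3 gives $\omega$ such that
$$\|h\|_\infty\le2^b\|h\|_1\qquad(h\in\omega\mathcal V).\tag{2}$$

The hypercontractive inequality [17, Chapter 9] states that $\sum_L\rho^{|L|}\hat h(L)^2\le\|h\|_{1+\rho}^2$ for $0\le\rho\le1$. By (2), $\|h\|_{1+1/b}\le2\|h\|_1$. Hence
$$\sum_Lb^{-|L|}\hat h(L)^2\le4\|h\|_1^2\qquad(h\in\omega\mathcal V).\tag{3}$$

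**Step 2: a functional that vanishes on inconsistent assignments.** For $z\in\{0,1\}^m$, let $\chi_L(z)=(-1)^{\sum_{e\in L}z_e}$, and put
$$D=\sum_{|L|<b}\mathbb E_{\mu_L}[\chi_L]\,\chi_L.$$
Then $\|D\|_2\le(m+1)^{b/2}\le b^{2b}$.

Let $|J|\le3\ell^3$ and $\zeta\in\{0,1\}^J$. On the subcube $z_J=\zeta$, write
$$D=2^{|J|}\sum_{K\cap J=\emptyset}a_\zeta(K)\chi_K.$$
Always $|a_\zeta(K)|\le1$. For $|K|\le b/2$, compatibility of the marginals gives $a_\zeta(K)=\mathbb E_{\mu_{J\cup K}}[1_{z_J=\zeta}\,\chi_K]$. Therefore
$$|a_\zeta(K)|\le a_\zeta(\emptyset)=\mu_J(\zeta)\qquad(|K|\le b/2).\tag{4}$$

Write $\chi_{x,K}(y)=\chi_K(y_x)$ and $\chi_x=\chi_{x,[m]}$. Let $\mathcal U$ be spanned by all $\omega f\chi_{x,K}$ with $f\in\mathcal F$, $x\in[M]^m$ and $|K|<m-b/2$. Then
$$\dim\mathcal U\le(S+1)\sum_{j>b/2}m^jM^{m-j}\le2(S+1)\,b^{-8b}M^m.$$

Let $r_x$ be the orthogonal projection of $\chi_x$ on $\mathcal U$. The $M^m$ functions $\chi_x$ are orthonormal, so $\sum_x\|r_x\|_2^2\le\dim\mathcal U$. Call $x$ *regular* if $\|r_x\|_2\le b^{-3b}$. By Markov's inequality, the irregular selectors have density at most $b^{-b}$.

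Define
$$\Lambda_x(f)=\mathbb E\big[\omega f\,D(y_x)\,\chi_x\,(\chi_x-r_x)\big],$$
and let $\sigma_\zeta=\{y:(y_x)_J=\zeta\}$.

If $\zeta$ is inconsistent, (4) shows that $1_{z_J=\zeta}D$ contains only characters of degree greater than $b/2$. Multiplying by $\chi_{[m]}$ leaves only degrees less than $m-b/2$. Thus $\omega f1_{\sigma_\zeta}D(y_x)\chi_x\in\mathcal U$ for $f\in\mathcal F$. Since $\chi_x-r_x$ is orthogonal to $\mathcal U$,
$$\Lambda_x(f1_{\sigma_\zeta})=0\qquad(f\in\mathcal F,\ \zeta\text{ inconsistent}).\tag{5}$$

**Step 3: positivity on spread sets.** Let $X'$ be a $4$-spread set of regular selectors with core $J$, where $|J|\le3\ell^3$. The subcubes $\sigma_\zeta$ are the same for all $x\in X'$. The function
$$\rho=\omega\sum_\zeta2^{|J|}\mu_J(\zeta)1_{\sigma_\zeta}$$
is nonnegative and supported in $Y[x,J]$.

Fix $f\in\mathcal F$ and a consistent $\zeta$, and put $h=\omega f1_{\sigma_\zeta}$. Then
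$$\Lambda_x(f1_{\sigma_\zeta})=2^{|J|}\sum_Ka_\zeta(K)\,\mathbb E[h\chi_{x,K}]-\mathbb E[hD(y_x)\chi_xr_x].$$
By Cauchy–Schwarz, spreadness and (3), the mean of $|\mathbb E[h\chi_{x,K}]|$ over $X'$ is at most $4b^{-9|K|/2}\|h\|_1$. The sum of these means over the sets $K$ of size $j$ is at most $4b^{-j}\|h\|_1$.

Proposition 3 gives $\mu_J(\zeta)\ge2^{-O(\ell^6\log b)}\ge2^{-b}$. The term $K=\emptyset$ equals $2^{|J|}\mu_J(\zeta)\mathbb E h$. In units of $2^{|J|}\mu_J(\zeta)\|h\|_1$, the other terms have the following mean absolute values.

- The terms with $1\le|K|\le b/2$ contribute $O(1/b)$, by (4).
- The terms with $|K|>b/2$ contribute $O(2^bb^{-b/2})$.
- The term with $r_x$ contributes at most $4^bb^{-b}$, by (2), Cauchy–Schwarz and regularity.

Summing over $\zeta$ and using (5), we obtain
$$\operatorname*{mean}_{x\in X'}\big|\Lambda_x(f)-\mathbb E[\rho f]\big|\le O(1/b)\,\mathbb E[\rho|f|].\tag{6}$$

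Let $|Q|\le\ell$, and let $\mathcal F_Q$ be the span of $1$ and the features indexed by $Q$. Both functionals in (6) vanish on the kernel of the seminorm $\mathbb E[\rho|f|]$. Take an Auerbach basis of the quotient of $\mathcal F_Q$ by this kernel, that is, a basis of unit vectors in which each coordinate of a vector is bounded in absolute value by its norm.

The basis has at most $\ell+1=o(b)$ elements. Sum (6) over them and apply Markov's inequality. For at least half of the $x\in X'$,
$$\big|\Lambda_x(f)-\mathbb E[\rho f]\big|\le\tfrac12\,\mathbb E[\rho|f|]\qquad\text{for all }f\in\mathcal F_Q.\tag{7}$$
For these $x$, we have $\Lambda_x(f)\ge0$ whenever $f\in\mathcal F_Q$ is nonnegative on $Y[x,J]$.

**Step 4: all local conditions at once.** Fix $|Q|\le\ell$ and $|J|\le\ell^3$. Call a regular $x$ *bad* for $(Q,J)$ if some $f\in\mathcal F_Q$ is nonnegative on $Y[x,J]$ and has $\Lambda_x(f)<0$.

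Suppose the bad selectors had density at least $M^{-\ell^3}$. Fixing the most frequent value of $x_J$ gives weight at least $M^{-3\ell^3/2}$. Lemma 2 and (1) then give a $1$-spread set of bad selectors with a core $J'\supseteq J$ of size at most $3\ell^3$. Since $Y[x,J']\subseteq Y[x,J]$, this contradicts Step 3.

The selectors that are irregular, or bad for some $(Q,J)$, therefore have density at most
$$b^{-b}+(S+1)^\ell\,b^{4\ell^3}M^{-\ell^3}=o(2^{-\ell^3}).$$
Remove them from $X$. What remains is $4$-spread with core $I$. Apply (7) to it with $f=1$. Here $\mathbb E\rho>0$, because $\omega$ is nonzero and supported in $Y=Y[x,I]$. So some remaining $x$ has $\Lambda_x(1)>0$.

Put $p_i=\Lambda_x(\varphi_i)/\Lambda_x(1)$. An affine function that vanishes on $\Phi(Y)$ vanishes at $p$, since $\omega$ is supported in $Y$. An affine function that is nonnegative on $\Phi_Q(Y[x,J])$ is nonnegative at $p_Q$, since $x$ is not bad. The proposition follows by convex separation. ∎

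## D Proof of Theorem 1(b)

We need a tropical counterpart of Lemma 3.

**Lemma 4.** *Consider at most $\Delta$ real functions $g_a$, each defined on a subset $Y_a$ of a finite nonempty set $Y$. There are $\Omega\subseteq Y$ with $|\Omega|\ge|Y|/2$ and $\lambda:\Omega\to\mathbb R$ such that, whenever $Y_a\cap\Omega\ne\emptyset$, the maximum of $g_a-\lambda$ on $Y_a\cap\Omega$ is attained at $|Y|/(2\Delta^2)$ points or more.*

*Proof.* Starting from $\Omega=Y$, repeatedly delete any nonempty $Y_a\cap\Omega$ with fewer than $|Y|/(2\Delta)$ points. At least half of $Y$ remains. Ignore the indices whose domain has become empty, and put $q=|Y|/(2\Delta^2)$.

Maximize $\sum t_{a,y}g_a(y)$ over $t_{a,y}\ge0$, $y\in Y_a\cap\Omega$, subject to $\sum_yt_{a,y}=q$ and $\sum_at_{a,y}\le1$. The choice $t_{a,y}=q/|Y_a\cap\Omega|$ is feasible.

Linear programming duality gives numbers $\pi_a$ and $\lambda(y)$ with $g_a(y)-\lambda(y)\le\pi_a$, and equality on the support of an optimal $t$. For each $a$, this support has at least $q$ points. ∎

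Suppose that (b) fails. We may take $k=\ell$. The number of features and the sizes of the certificates are at most $2^\ell$.

Put $\varepsilon=M^{-3\ell^2}$. Call $J$ *short* if $|J|\le\ell^2$. There are at most $(mM+1)^{\ell^2}\le M^{6\ell^2/5}$ pairs $(J,x_J)$ with $J$ short.

A constraint is *valid* for $(x,Y)$ if it holds on $Y[x,J]$ for some short $J$, called its witness. Validity is preserved when $Y$ shrinks.

A *position* consists of:

- a $1$-spread set $X$ with core $I$;
- a set $Y$ with $Y=Y[x,I]$ for $x\in X$;
- for each $x\in X$, a node of its certificate whose constraints are all valid for $(x,Y)$.

**Initial position.** Let $X$ be the set of selectors with a certificate, each placed at its root. Its density is at least $n^{-c}\ge M^{-1/2}$, so it is $1$-spread with empty core. Let $Y=\{y:N(\xi(y))\le0\}$. Both densities are at least $2^{-\ell}$.

The constraint $N\le0$ holds on $Y$. The lower bound on a selected switch is valid by Proposition 3, with the variables of its rule as witness. The other bounds of the ball hold at every Boolean point.

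**Plan.** We describe a round that leads to a contradiction or to a new position. It multiplies the weight of $X$ by at least $2^{-O(\ell)}$ and the density of $Y$ by at least $\varepsilon^2/4$. It also at least halves the subtree of every surviving selector.

During $\ell+1$ rounds, weights stay above $2^{-O(\ell^2)}$ and densities of assignments stay above $2^{-O(\ell^3\log b)}$. By (1), all cores are short and the density hypotheses of Proposition 4 hold, also for the intermediate sets below. But $\ell+1$ halvings are impossible, so describing the round completes the proof.

**Restriction.** The round uses the following operation twice. Let $X_0\subseteq X$ have relative size at least $2^{-\ell-1}$. Suppose that each $x\in X_0$ has a threshold $t_x$ and a function $h_x$ from a common list of at most $S^2$ functions. Suppose also that, for every short $J$, at least $\varepsilon|Y|$ points of $Y[x,J]$ satisfy $h_x\ge t_x$.

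Keep the selectors with the most frequent function $h$, and apply Lemma 2. This gives a $1$-spread set $X'$ with a short core $I'$, and loses a factor of at most $2^{3\ell+1}$ in weight. Let $x^*\in X'$ have the largest threshold, and put
$$Y'=\{y\in Y[x^*,I']:h(y)\ge t_{x^*}\}.$$
Then $|Y'|\ge\varepsilon|Y|$. For every $x\in X'$ we have $Y'=Y'[x,I']$, and $h_x\ge t_x$ on all of $Y'$.

**First part of a round: following heavy children.** At each internal node, fix a *heavy* child with the largest subtree. Call $x$ *blocked* if one constraint added by its heavy child is violated, for every short $J$, by at least $\varepsilon|Y|$ points of $Y[x,J]$. Here $Y$ is the current set of assignments.

If the blocked selectors make up at least a fraction $2^{-\ell-1}$ of the set $X$ with which the round began, go to the second part.

Otherwise, discard the blocked selectors and move the others to their heavy children. Selectors at leaves stay in place. Delete from $Y$, simultaneously, all sets
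$$\{y\in Y[x,J]:\varphi_i(y)-\varphi_j(y)>t\},\qquad J\text{ short},$$
that have fewer than $\varepsilon|Y|$ points. All the new constraints become valid. For fixed $(i,j,J,x_J)$ the deleted sets are nested, so the deleted fraction of $Y$ is at most $S^2M^{6\ell^2/5}\varepsilon\le2^{-\ell-1}$.

Repeat this step. It occurs at most $2^\ell$ times, so at least half of $X$ and half of $Y$ survive.

Suppose that all survivors reach leaves. They form a $2$-spread set, so Proposition 4 gives $x$ and $p$. Any $\ell$ constraints at the leaf of $x$ hold on $Y[x,J]$, where $J$ is the union of their witnesses and $|J|\le\ell^3$. Hence $p$ lies in the relaxation of this leaf. This contradicts the fact that the leaf is closed.

**Second part: entering a light child.** For a blocked $x$, let $(P,v)$ be its branching and $i_0\in P$ its heavy child. The blocking constraint is violated when
$$\varphi_{j_0}-v_{j_0}>\varphi_{i_0}-v_{i_0},\tag{8}$$
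for some fixed $j_0\in P\setminus\{i_0\}$. All these data depend on $x$.

Since $Y$ is finite, (8) can be written as $\varphi_{j_0}-\varphi_{i_0}\ge t_x$. Restriction gives $X'$, $I'$ and $Y'$ such that (8) holds on all of $Y'$ for each $x\in X'$.

Apply Lemma 4 to the restrictions of all features to all sets $Y'[x,J]$ with $J$ short. We may take $\Delta=SM^{6\ell^2/5}$, so that $1/(2\Delta^2)\ge\varepsilon$. We obtain $\Omega$ and $\lambda$.

For at least half of the $x\in X'$, all the sets $\Omega[x,J]$ with $J$ short are nonempty. Otherwise the exceptions would form a $2$-spread set, contrary to Proposition 4. For these $x$, define
$$\beta_j(x)=\min_{J\text{ short}}\ \max_{y\in\Omega[x,J]}\big(\varphi_j(y)-\lambda(y)\big).$$
Choose $i=i(x)\in P\setminus\{i_0\}$ that maximizes $\beta_i(x)-v_i$.

By Lemma 4, for every short $J$, at least $\varepsilon|\Omega|$ points of $\Omega[x,J]$ satisfy $\varphi_i-\lambda\ge\beta_i(x)$. A second restriction gives $X''$, $I''$ and $Y''\subseteq\Omega$ such that this inequality holds on all of $Y''$ for each $x\in X''$.

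Fix $x\in X''$. For $j\in P\setminus\{i_0\}$, let $J_j$ attain the minimum defining $\beta_j(x)$. On $Y''[x,J_j]$,
$$\varphi_j-\varphi_i\le\beta_j(x)-\beta_i(x)\le v_j-v_i.$$
By (8), the constraint for $j=i_0$ holds on $Y''[x,J_{j_0}]$. So all constraints of child $i$ are valid for $(x,Y'')$, and we move $x$ there.

This child is not the heavy one, so its subtree has at most half the size of its parent's. The round has used two restrictions and has otherwise lost a factor of at most $4$ in the density of assignments. It therefore has all the announced properties, which proves Theorem 1(b). ∎
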